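\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}

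\title{Every Vertex Can Hear the Whole Graph:\\ Stable Universality of GLAudio in Linearly Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the universality theorem for GLAudio, an architecture in which a recurrent network reads the wave signal arriving at a vertex. The original theorem needs a simple Laplacian spectrum, covers only targets supported on the receptive field of the vertex, and bounds neither the number of time steps nor the sensitivity to noise. For an arbitrary Laplacian, we characterize the learnable targets exactly and determine the number of steps up to a factor of two. Our main result is that the edges and self-loops of every connected graph on $n$ vertices can be weighted so that every continuous target is learnable at every vertex from $O(n)$ steps, with noise amplified by at most $n^{O(1)}$. The number of steps is optimal up to a constant factor. Behind this is a spectral theorem: every connected graph carries a weighted normalized Laplacian whose eigenvalue gaps and eigenvector entries are all at least $n^{-O(1)}$ in absolute value.
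\end{abstract}

\section{Introduction}
A graph neural network suffers from over-squashing when distant features reach a vertex too weakly to be used \citep{alon,topping}. One remedy is to propagate the features linearly and pass the whole history at each vertex to a sequence model. \citet{sulser} do this with the wave equation in GLAudio, and \citet{mathys} develop a general framework of this kind. The main theorem of \citet{sulser} assumes that the Laplacian has simple spectrum. It says that a target at $v$ can be approximated if it depends only on the components of the features along eigenvectors that do not vanish at $v$. The universality theorem of \citet{wang} for spectral networks has similar hypotheses. In the language of control theory, these are questions of observability \citep{kalman}. For waves on graphs, \citet{moradifam} prove observability from every zero forcing set and bound the effect of noise through the least eigenvalue of the observability Gramian. A single vertex is a zero forcing set only when it is the end of a path.

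The obstructions to observability from one vertex disappear if the graph may be weighted. Every connected graph supports a symmetric matrix with simple spectrum and nowhere-zero eigenvectors \citep{monfared}. Generic edge weights achieve this \citep{poignard}, as do generic potentials \citep{jaming} and suitable integer weights of size $O(n^4)$ \citep{pineda}. These results give no polynomial lower bound on gaps or entries, and this is what matters for over-squashing: an exponentially small entry makes a mode practically inaudible. Independent identically distributed weights do not solve the problem, because they localize the eigenvectors already on a line \citep{delyon}. On a tree, \citet{duarte} can prescribe the spectral measure at one vertex, but not at the others. Polynomial gaps are known for Laplacians of dense random graphs \citep{christoffersen}. Reweighting has also been used against over-squashing by \citet{zosso}, who control sensitivities along shortest paths and commute times. We know of no earlier result that gives polynomially stable recovery of all features, at all vertices, on every connected graph.

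\textbf{Contribution.} We prove such a result, with an optimal number of time steps. Theorem~\ref{thm:exact} first removes the spectral hypothesis from the theorem of \citet{sulser}, adds the converse, and makes the statement quantitative. Its linear algebra is an adaptation of Kalman's criterion. Theorem~\ref{thm:main}, our main result, then removes the restriction on the target. One weighting, which depends only on the graph, gives universality at all vertices in $O(n)$ steps with polynomial noise amplification. The heat equation cannot do this for any weights (Proposition~\ref{prop:heat}). The proof uses the heavy path decomposition of \citet{sleator}, spectral averaging and fractional moments as in \citet{wegner} and \citet{aizenman}, and the resampling argument by which \citet{combes} generalize the estimate of \citet{minami}. These probabilistic tools usually serve to prove localization. We use them to rule it out. The new ingredient is a deterministic inequality (Lemma~\ref{lem:amplitude}) showing that one random change of density at the midpoint of each heavy path is enough to move every eigenvalue.

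\section{GLAudio with Weights}
Throughout, $G$ is a simple graph with vertex set $V$ of size $n\ge2$, and norms of vectors are Euclidean. As in \citet{sulser}, we take scalar features $\bx\in\R^n$. Several channels are treated in the same way, since the encoder acts on each separately.

\subsection{What the Wave Signal at One Vertex Encodes}
Let $\bL$ be a real symmetric $n\times n$ matrix, for instance a Laplacian of $G$. With step size $h>0$, GLAudio discretizes $\ddot\bX=-\bL\bX$ as
\begin{equation}\label{eq:encoder}
\mathbf V^{i+1}=\mathbf V^i-h\bL\bX^i,\qquad \bX^{i+1}=\bX^i+h\mathbf V^{i+1},\qquad \bX^0=\bx,\quad \mathbf V^0=0 .
\end{equation}
In $N$ steps the vertex $v$ receives the signal $\bO_v\bx=(\bX^1_v,\dots,\bX^N_v)\in\R^N$.

\begin{definition}
Let $\lambda_1,\dots,\lambda_r$ be the distinct eigenvalues of $\bL$ whose spectral projections $\mathbf E_j$ satisfy $\mathbf E_j\be_v\ne0$. The \emph{receptive field} of $v$ is the $r$-dimensional space $\cR_v=\operatorname{span}\{\mathbf E_1\be_v,\dots,\mathbf E_r\be_v\}$. The \emph{gain} at $v$ is
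\[\Gamma_v=\sup\{\|\bx\|/\|\bO_v\bx\| : 0\neq\bx\in\cR_v\}\in(0,\infty].\]
\end{definition}

For a simple spectrum, $\cR_v$ is spanned by the eigenvectors that do not vanish at $v$, so it agrees with the notion of \citet{sulser}.

\begin{theorem}\label{thm:signal}
The map $\bO_v$ vanishes on $\cR_v^\perp$, and the following hold.
\begin{enumerate}
\item[(a)] For every $h>0$, the gain is infinite if $N<r$ and finite if $N\ge2r$.
\item[(b)] Suppose that $1-h^2\lambda_j/2=\cos\theta_j$ with $\theta_j\in[0,\pi)$ for $1\le j\le r$. For $0<\tau\le1$ put
\[\delta=\min_j\|\mathbf E_j\be_v\|,\qquad \kappa=\min_j\cos\frac{\theta_j}2,\qquad \Delta=\min_i\prod_{j\ne i}\Big(1+\frac{4\tau^2}{(\theta_i-\theta_j)^2}\Big)^{-2}.\]
If $N\ge 6+\frac6\tau\log\frac{16\sqrt r}{\tau\kappa\Delta\delta}$, then $\Gamma_v\le\frac{20\sqrt r}{\tau\Delta\delta}$.
\end{enumerate}
\end{theorem}

In (b), the gaps enter the number of steps only through a logarithm. A few very close frequencies therefore do not force a long observation.

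\subsection{Model Architecture}
\textbf{Encoder.} We keep the scheme \eqref{eq:encoder} and allow a choice of $\bL$. A \emph{weighting} of $G$ is a symmetric matrix $\bW$ that is positive on the edges of $G$ and on the diagonal, and zero elsewhere. Its normalized Laplacian is
\[\bL_\bW=\bI-\mathbf D^{-1/2}\bW\mathbf D^{-1/2},\qquad \mathbf D=\operatorname{diag}(\bW\mathbf 1).\]
No edge between distinct vertices is added, so the cost of a time step is unchanged.

\textbf{Decoder.} The decoder is the RNN
\begin{equation}\label{eq:rnn}
\mathbf s_i=\sigma(\mathbf U_1\mathbf s_{i-1}+\mathbf U_2\bX^i_v+\mathbf b),\qquad \by_i=\mathbf U_3\mathbf s_i,\qquad \mathbf s_0=0 .
\end{equation}
We include the bias $\mathbf b$, without which a $\tanh$ network computes only odd functions. The activation $\sigma$ is continuous, is not a polynomial, and has a nonzero derivative at some point. ReLU and $\tanh$ are examples. We need one approximation theorem.

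\begin{theorem}[\citealp{leshno}]\label{thm:leshno}
If $\sigma$ is continuous and not a polynomial, then the span of the functions $\mathbf a\mapsto\sigma(\langle\mathbf w,\mathbf a\rangle+b)$, with $\mathbf w\in\R^m$ and $b\in\R$, is dense in $C(\cK)$ for every compact $\cK\subset\R^m$.
\end{theorem}

\subsection{Expressivity and Stability}
A target $\bY:\R^n\to\R^{d_1}$ is \emph{supported on} $\cR_v$ if it is invariant under translations by $\cR_v^\perp$. It is \emph{learnable at $v$} if for every compact $\cK\subset\R^n$ and $\epsilon>0$ there are $h$, $N$ and an RNN \eqref{eq:rnn} with $\|\by_N(\bO_v\bx)-\bY(\bx)\|\le\epsilon$ on $\cK$. We begin with a given operator $\bL$.

\begin{theorem}\label{thm:exact}
Let $\bL$ be any real symmetric matrix and let $r=\dim\cR_v$.
\begin{enumerate}
\item[(a)] A target is learnable at $v$ if and only if it is continuous and supported on $\cR_v$. Any fixed $h$ and $N$ with $\Gamma_v<\infty$ serve for all such targets, all $\cK$ and all $\epsilon$. In particular $N=2r$ steps suffice. Fewer than $r$ do not.
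\item[(b)] Let $\Gamma_v<\infty$, and let $\bY$ be $1$-Lipschitz and supported on $\cR_v$. For every compact $\cK$ and $\epsilon>0$ there is an RNN with
\[\|\by_N(\bO_v\bx+\bz)-\bY(\bx)\|\le\epsilon+\Gamma_v\|\bz\|\qquad(\bx\in\cK,\ \|\bz\|\le1).\]
This statement is false if $\Gamma_v$ is replaced by a smaller number.
\end{enumerate}
\end{theorem}

The theorem of \citet{sulser} is the ``if'' direction of (a) for a simple spectrum, with $N$ unspecified. Two limitations remain: $\cR_v$ can be small and $\Gamma_v$ can be huge. Our main theorem removes both.

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$ such that every connected graph on $n\geq2$ vertices has a weighting $\bW$, with all weights in $[n^{-C},1]$, for which the following hold with $\bL=\bL_\bW$, $h=2$ and $N=\lceil Cn\rceil$.
\begin{enumerate}
\item[(a)] The $n$ eigenvalues of $\bL$ lie in $[0,1)$ and are at least $n^{-C}$ apart. Every entry of every unit eigenvector has absolute value at least $n^{-C}$.
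\item[(b)] At every vertex $v$ we have $\cR_v=\R^n$ and
\[n^{-C}\|\bx\|\le\|\bO_v\bx\|\le n^C\|\bx\|\qquad(\bx\in\R^n).\]
\item[(c)] Every continuous target is learnable at every vertex $v$ with this $h$ and $N$. If $\bY$ is $1$-Lipschitz, then for every compact $\cK$ and $\epsilon>0$ there is an RNN with
\[\|\by_N(\bO_v\bx+\bz)-\bY(\bx)\|\le\epsilon+n^C\|\bz\|\qquad(\bx\in\cK,\ \|\bz\|\le1).\]
\end{enumerate}
The random construction of Appendix~\ref{app:main} gives such a weighting with probability at least $1-1/n$.
\end{theorem}

\textbf{Over-squashing.} Let $\|\bx\|\le1$ and $0<\epsilon<1$. By (b), any vertex recovers all of $\bx$ to accuracy $\epsilon$ from its $O(n)$ samples, even after each sample is rounded to $O(\log(n/\epsilon))$ bits. This holds whatever the diameter, degrees and bottlenecks of $G$. By comparison of volumes, any description of $\bx$ to this accuracy needs $n\log_2(1/\epsilon)$ bits. For $\epsilon\le1/n$ the rounded signal is therefore of optimal length up to a constant factor.

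\textbf{One decoder for all vertices.} As in \citet{sulser}, the decoder above depends on $v$. It can be shared if we add a channel with initial value $\be_{v_0}$, for a fixed vertex $v_0$. By symmetry of $\bL$, the signal of this channel at $v$ is $\bO_{v_0}\be_v$. By (b), these $n$ signals are at least $\sqrt2\,n^{-C}$ apart. For noise of norm at most $n^{-C}/2$, the inputs that can occur at different vertices thus form disjoint compact sets. Define $F$ on the set belonging to $v$ as the function $\bY_v\circ\bO_v^+$ of the first channel, where $\bO_v^+$ is the pseudo-inverse. Lemma~\ref{lem:rnn} then gives a single RNN that satisfies the bound in (c), for such noise, for any family $(\bY_v)_{v\in V}$ of $1$-Lipschitz targets.

\section{Limits of the Result}
\subsection{Steps, Weights and Self-Loops}
By Theorem~\ref{thm:exact}(a), no choice of $\bL$ and $h$ makes all continuous targets learnable with fewer than $n$ steps, even without noise. So $N=O(n)$ is optimal. Weights are needed: the Laplacian of an unweighted star has at most three distinct eigenvalues, so $\dim\cR_v\le3$. Self-loops are needed as well. Without them, the normalized Laplacian of a star has spectrum in $\{0,1,2\}$ for all edge weights.

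\subsection{Comparison with the Heat Equation}
Symmetric first-order dynamics are known to be badly conditioned when observed or controlled at one vertex \citep{pasqualetti,beckermann}. We include a version of this fact that can be set beside Theorem~\ref{thm:main}(b).

\begin{proposition}\label{prop:heat}
Let $\bL$ be symmetric with $\|\bI-h\bL\|\le1$, let $v\in V$ and $N\ge1$, and put $q=\lfloor(n-1)/(2\lceil\log_2N\rceil+2)\rfloor$. There is a unit vector $\bx$ with $|((\bI-h\bL)^i\bx)_v|\le5\cdot3^{-q}$ for $0\le i\le N$.
\end{proposition}

\textbf{Discussion.} With polynomially many steps, recovering $\bx$ from a heat signal amplifies noise by $\exp(\Omega(n/\log n))$, for every graph and all weights. Once weights may be chosen, the wave encoder is thus superpolynomially better conditioned on every connected graph.

\section{Conclusion}
With suitable weights, GLAudio is universal at every vertex of every connected graph, in an optimal number of steps and with polynomial sensitivity to noise. The result concerns expressivity on a fixed graph. It does not bound the size of the decoder or address training. Our constant $C$ is large and not optimized, and our weights are far from uniform, being very small outside a spanning tree. We leave open the best exponent of the gain, and whether a polynomial gain is always possible for the unnormalized Laplacian with edge weights alone.

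\newpage
\appendix

\section{Proof of Theorem \ref{thm:signal}}
Eliminating the velocity from \eqref{eq:encoder} gives $\bX^i=Q_i(\bI-h^2\bL/2)\bx$, where $Q_0=1$, $Q_1(t)=2t-1$ and $Q_{i+1}=2tQ_i-Q_{i-1}$. These are the Chebyshev polynomials of the third kind,
\[Q_i(\cos\theta)=\frac{\cos((i+\frac12)\theta)}{\cos(\theta/2)} .\]
They are orthogonal for the probability measure $d\omega=\pi^{-1}\sqrt{(1+t)/(1-t)}\,dt$ on $(-1,1)$. Put $t_j=1-h^2\lambda_j/2$, $\delta_j=\|\mathbf E_j\be_v\|$ and $\hat x_j=\langle\mathbf E_j\be_v,\bx\rangle/\delta_j$. Then $\sum_j\delta_j^2=1$ and
\begin{equation}\label{eq:modes}
\bX^i_v=\sum_{j=1}^rQ_i(t_j)\,\delta_j\hat x_j .
\end{equation}
Hence $\bO_v$ vanishes on $\cR_v^\perp$. From now on let $\bx\in\cR_v$, so that $\|\bx\|^2=\sum_j\hat x_j^2$.

\begin{proof}[Proof of (a)]
For $N<r$, count dimensions. Let $N\ge2r$ and $\bO_v\bx=0$. The signed measure $\nu$ with mass $\delta_j\hat x_j$ at $t_j$ annihilates $Q_1,\dots,Q_{2r}$. Expanding a polynomial $q$ of degree at most $2r$ in the $Q_i$ gives $\int q\,d\nu=\nu(\R)\int q\,d\omega$. The choice $q=\prod_j(t-t_j)^2$ shows that $\nu(\R)=0$. So $\nu$ annihilates all such $q$. By interpolation $\nu=0$, and thus $\bx=0$.
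\end{proof}

\begin{proof}[Proof of (b)]
We isolate one frequency by a product of Blaschke type, as in bounded analytic interpolation \citep{carleson}. Choose $i$ with $|\hat x_i|\ge\|\bx\|/\sqrt r$ and set
\[g(t)=\frac{\sin^2(t/2)}{\sin^2(t/2)+\sinh^2(\tau/2)},\qquad R(\theta)=\prod_{j\ne i}g(\theta-\theta_j)\,g(\theta+\theta_j).\]
The denominator of $g$ equals $\sin\frac{t+\mathrm i\tau}2\sin\frac{t-\mathrm i\tau}2$, and $|\sin(a+\mathrm ib)|^2=\sin^2a+\sinh^2b$. Therefore $g$ and $R$ are holomorphic and bounded by $1$ on the strip $|\operatorname{Im}\theta|\le\tau/2$. As $R$ is even and $2\pi$-periodic, its Fourier coefficients satisfy $R_m=R_{-m}$ and $|R_m|\le e^{-\tau|m|/2}$. Consequently
\[\sum_m|R_m|\le\frac5\tau,\qquad\sum_{|m|>J}|R_m|\le\frac4\tau e^{-\tau J/2}.\]
We have $R(\theta_j)=0$ for $j\ne i$. Also $g(\theta_i+\theta_j)\ge g(\theta_i-\theta_j)$ because $\sin\theta_i\sin\theta_j\ge0$, and $g(t)\ge(1+4\tau^2/t^2)^{-1}$ for $0<|t|\le\pi$. Hence $R(\theta_i)\ge\Delta$.

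Let $J=\lceil\frac2\tau\log\frac{16\sqrt r}{\tau\kappa\Delta\delta}\rceil$, so that $N\ge3J+3$. At $t=\cos\theta$ we have the identities
\[Q_{2m}+Q_{2m+1}=4\cos^2(\theta/2)\,Q_m^2-2,\qquad Q_{M+m}+Q_{M-m}=2\cos(m\theta)\,Q_M .\]
By the first, some $M\in\{J+1,2J+2,2J+3\}$ has $|Q_M(t_i)|\ge1/2$. By the second, together with \eqref{eq:modes} and $|Q_M(t_j)|\le1/\kappa$,
\[\Big|\sum_{|m|\le J}R_m\bX_v^{M+m}-R(\theta_i)Q_M(t_i)\delta_i\hat x_i\Big|\le\frac{4e^{-\tau J/2}}{\tau\kappa}\|\bx\|\le\frac{\Delta\delta}{4\sqrt r}\|\bx\| .\]
All indices $M+m$ lie in $[1,N]$. So $\frac{\Delta\delta}{4\sqrt r}\|\bx\|\le\frac5\tau\|\bO_v\bx\|$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}
The next lemma is standard. We prove it for the exact model \eqref{eq:rnn}, storing inputs by linearizing $\sigma$ as in \citet{kidger}.

\begin{lemma}\label{lem:rnn}
Every continuous function $F$ on a compact set of input sequences $(a_1,\dots,a_N)$ is a uniform limit of outputs $\by_N$ of RNNs \eqref{eq:rnn}.
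\end{lemma}

\begin{proof}
By Theorem~\ref{thm:leshno} we may assume that $F$ is a network with one hidden layer. Let $\sigma'(t_0)\ne0$. As $\alpha\to0$, the function $\psi_\alpha(a)=(\sigma(t_0+\alpha a)-\sigma(t_0))/(\alpha\sigma'(t_0))$ tends to $a$ locally uniformly. For each input channel use the memory units
\[s_i^{(1)}=\sigma(t_0+\alpha a_i),\qquad s_i^{(j)}=\sigma\Big(t_0+\frac{s_{i-1}^{(j-1)}-\sigma(t_0)}{\sigma'(t_0)}\Big)\quad(2\le j<N).\]
By induction, $(s_{N-1}^{(j)}-\sigma(t_0))/(\alpha\sigma'(t_0))$ is the $j$-fold iterate of $\psi_\alpha$ at $a_{N-j}$. Add the hidden units of $F$ to the state. Let them read the current input and these affine functions of the previous state, and let $\mathbf U_3$ apply the output layer of $F$. Then $\by_N\to F$ uniformly as $\alpha\to0$.
\end{proof}

A learnable target is a uniform limit of continuous functions on every compact set, so it is continuous. If $\mathbf u\perp\cR_v$, then $\bx$ and $\bx+\mathbf u$ give the same signal for all $h$ and $N$. Taking $\cK=\{\bx,\bx+\mathbf u\}$ shows that the target is supported on $\cR_v$. If $N<r$, choose $0\ne\mathbf u\in\cR_v\cap\ker\bO_v$. The same argument shows that $\langle\mathbf u,\cdot\rangle$ cannot be approximated with this encoder.

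Now let $\Gamma_v<\infty$. The pseudo-inverse $\bO_v^+$ has norm $\Gamma_v$, and $\bO_v^+\bO_v$ is the orthogonal projection onto $\cR_v$. For $\bY$ continuous and supported on $\cR_v$, the function $F=\bY\circ\bO_v^+$ satisfies
\[F(\bO_v\bx+\bz)=\bY(\bx+\bO_v^+\bz).\]
Apply Lemma~\ref{lem:rnn} on $\{\bO_v\bx+\bz:\bx\in\cK,\ \|\bz\|\le1\}$. With Theorem~\ref{thm:signal}(a), this proves (a) and the bound in (b).

For sharpness, pick $\mathbf u\in\cR_v$ with $\|\bO_v\mathbf u\|=1$ and $\|\mathbf u\|=\Gamma_v$. Let $\bY=\langle\mathbf u,\cdot\rangle/\Gamma_v$ and $\cK=\{0,\mathbf u\}$. The pairs $(\bx,\bz)=(0,0)$ and $(\mathbf u,-\bO_v\mathbf u)$ give the same input. A bound with constant $\Gamma'$ thus forces $\Gamma_v\le2\epsilon+\Gamma'$ for all $\epsilon>0$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
In this appendix $C$ denotes absolute constants that may change from line to line, and $\tau=(\log n)/n$. We first reduce the theorem to the following statement.

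\begin{claim}\label{claim}
For every tree on $V$ there is a random symmetric matrix $\bH$ that has the following properties with probability at least $1-1/n$.
\begin{enumerate}
\item[(H1)] The entries of $\bH$ on the diagonal and on the edges of the tree are at least $n^{-C}$, and all others vanish. Its eigenvalues are $\mu_j=\cos^2(k_j/2)$ with $0<k_1\le\dots\le k_n<\pi$.
\item[(H2)] Every entry of every unit eigenvector has absolute value at least $n^{-C}$.
\item[(H3)] $|k_i-k_j|\ge|\mu_i-\mu_j|\ge n^{-C}$ for $i\ne j$.
\item[(H4)] $\prod_{j\ne i}\big(1+\tau^2/(k_i-k_j)^2\big)\le n^C$ for every $i$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of the theorem from the claim]
Apply the claim to a spanning tree of $G$. Let $\mathbf A$ be the adjacency matrix of $G$ and put $\tilde\bH=\bH+\iota(\mathbf A+n\bI)$, where $\iota=n^{-C'}$ and $C'$ is large compared with the constant of the claim. The perturbation has spectrum in $[\iota,2n\iota]$. Thus the eigenvalues of $\tilde\bH$ satisfy $|\tilde\mu_j-\mu_j|\le2n\iota$ and $\iota\le\tilde\mu_j\le2$. A unit eigenvector $\tilde\phi_j$ of $\tilde\bH$ has $\|(\bH-\mu_j)\tilde\phi_j\|\le4n\iota$. By (H3) it lies within $n^C\iota$ of a unit eigenvector of $\bH$. So the gaps and eigenvector entries of $\tilde\bH$ are still at least $n^{-C}$.

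By the Perron--Frobenius theorem we may take $\tilde\phi_1>0$. Define
\[\bW_{vw}=\tilde\phi_1(v)\,\tilde\bH_{vw}\,\tilde\phi_1(w)/\tilde\mu_1 .\]
This is a weighting of $G$ with row sums $\tilde\phi_1(v)^2$ and weights in $[n^{-C},1]$. We get $\bL_\bW=\bI-\tilde\bH/\tilde\mu_1$, which proves (a). In particular $\cR_v=\R^n$ for all $v$.

For $h=2$ the angles of Theorem~\ref{thm:signal}(b) are $\theta_j=\arccos(2\tilde\mu_j/\tilde\mu_1-1)$, and $\kappa^2\ge\iota/2$. If $\iota$ were $0$, they would be the values at $k_j$ of
\[\theta(k)=2\arccos\frac{\cos(k/2)}{\cos(k_1/2)},\qquad\text{where}\quad\theta'(k)=\frac{\sin(k/2)}{\sqrt{\cos^2(k_1/2)-\cos^2(k/2)}}\ge1\quad(k_1<k<\pi).\]
Since $\mu_1\ge\bH_{vv}\ge n^{-C}$ and $\arccos$ is $\frac12$-H\"older, $|\theta_j-\theta(k_j)|\le n^C\sqrt\iota$ with $C$ independent of $C'$. For large $C'$, (H3) therefore gives $|\theta_i-\theta_j|\ge|k_i-k_j|/2$. Now (H4) and $1+16t\le(1+t)^{16}$ give $\Delta\ge n^{-C}$. Also $\delta\ge n^{-C}$ at every vertex. Theorem~\ref{thm:signal}(b) yields $\Gamma_v\le n^C$ once $N\ge C(\log n)/\tau=Cn$. By \eqref{eq:modes}, $\|\bO_v\|\le\sqrt N/\kappa$. This proves (b), and (c) follows from Theorem~\ref{thm:exact}.
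\end{proof}

The rest of this appendix proves Claim~\ref{claim}. Features no longer appear, and $x,y$ denote vertices.

\subsection{The construction}
Root the tree at a vertex $v_0$ and add a new vertex $o$ as the parent of $v_0$. Call the result $T$, and view it as a metric tree with $n$ edges of length one and $o$ at the top. For $v\in V$, let $v^+$ be its parent and $n_v$ the number of its descendants, including $v$. At each vertex of $V$ that has children, declare one child with maximal $n_v$ \emph{heavy}. The vertices of $V$ that are not heavy, among them $v_0$, are \emph{heads}.

For $v\in V$, let $P_v$ be the path that goes from $v^+$ to $v$ and then follows heavy children down to a leaf. Let $\ell_v$ be its length and $m_v$ its midpoint. The paths $P_x$ with $x$ a head are the \emph{strings}. They partition the edges of $T$. Write $\bar v$ for the head whose string contains the edge $v^+v$. For a head $x\ne v_0$ put $x^*=\overline{x^+}$, so that $P_x$ is attached to $P_{x^*}$. Then
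\begin{equation}\label{eq:heavy}
n_x\le n_{x^*}/2,\qquad\sum_{x:\,x^*=y}n_x\le n_y .
\end{equation}
In particular, a descending path runs along at most $1+\log_2n$ strings.

Fix $c=1/24$ and define
\[\gamma_x=\Big(\frac{c\,n_x}{n_{x^*}}\Big)^2\quad\text{for heads }x\ne v_0,\qquad
\eta_v=\begin{cases}c&\text{if $v$ is a head},\\ c\,(n_{v^+}-n_v)/n_{\bar v}&\text{if $v$ is heavy}.\end{cases}\]
Then $0<\eta_v\le c$, and for every head $y$,
\begin{equation}\label{eq:sums}
\sum_{x:\,x^*=y}\sqrt{\gamma_x}\le c,\qquad\sum_{v:\,\bar v=y}\eta_v\le2c .
\end{equation}
Let $\xi_v$, $v\in V$, be independent and uniform on $(1,1+\eta_v)$. We write $\partial_v=\partial/\partial\xi_v$.

The \emph{nodes} of $T$ are its vertices and the midpoints of its edges. They cut $T$ into $2n$ \emph{segments} of length $1/2$. The points $m_v$ are distinct nodes, each interior to its string. We give each segment a density $\rho$, working downwards from density $1$ on the segment at $o$. Write $\rho_a$ for the density directly above a node $a\ne o$.
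\begin{itemize}
\item The segment that continues the same string below $a$ has density $\xi_v\rho_a$ if $a=m_v$ for some $v$, and density $\rho_a$ otherwise.
\item The top segment of a string $P_x$ with $x^+=a$ has density $\gamma_x\rho_a$.
\end{itemize}
Along a string the density is nondecreasing downwards and varies by a factor of at most $e^{2c}\le2$. With \eqref{eq:heavy} this gives $n^{-12}\le c^{2\log_2n}n^{-2}\le\rho\le2$ everywhere.

For adjacent nodes $a,b$, let $\rho_{ab}$ be the density between them, and let $D_a=\sum_b\rho_{ab}$. Let $\mathbf S$ be the matrix indexed by the $2n$ nodes other than $o$, with $\mathbf S_{ab}=\rho_{ab}/\sqrt{D_aD_b}$ for adjacent nodes and zero otherwise. Listing $V$ first, write
\[\mathbf S=\begin{pmatrix}0&\mathbf B^\top\\ \mathbf B&0\end{pmatrix},\qquad\text{and define}\qquad\bH=\mathbf B^\top\mathbf B .\]
If each edge is matched with its lower end, $\mathbf B$ is triangular with positive diagonal. Moreover $\|\mathbf S\|<1$, since $\mathbf S$ is similar to the transition matrix of a random walk killed at $o$. So (H1) always holds.

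\subsection{Waves on branches}
A \emph{branch} $f$ with \emph{base} $a$ is the closure of a component of $T\setminus\{a\}$, where $a$ is a node. There are $4n$ branches. We call $f$ \emph{descending} if it lies below $a$, and write $\rho_f$ for the density of its segment at $a$. For $v\in V$, let $T_v$ be the branch with base $v^+$ that contains $v$. Thus $T=T_{v_0}$.

Let $k\in(0,\pi)$. A \emph{$k$-wave} on $f$ is a real continuous function $u$ with $-u''=k^2u$ on each segment, subject to one condition at each node other than the base. At $o$ the condition is $u(o)=0$. At any other node it is Kirchhoff's law: the outgoing derivatives, weighted by the densities, sum to zero. We orient $f$ towards its base and put
\[p=u'/k,\qquad z=(u,p),\qquad\cE(u)=\int_f\rho\,|z|^2 .\]
Along a segment, $z$ rotates at angular speed $k$. Kirchhoff's law involves only ratios of densities at one node. Hence \emph{the waves on $f$ depend only on those $\xi_v$ for which $m_v$ lies in $f$ and is not its base}.

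A wave is determined by its values at the nodes, and Kirchhoff's law at $a$ reads
\begin{equation}\label{eq:kirchhoff}
\sum_b\rho_{ab}\,u(b)=\cos(k/2)\,D_a\,u(a).
\end{equation}
An \emph{eigenfunction} is a nonzero wave on $T$ with $u(o)=0$. By \eqref{eq:kirchhoff}, eigenfunctions correspond to eigenvectors of $\mathbf S$ with eigenvalue $\cos(k/2)$. So their frequencies, with multiplicity, are $k_1,\dots,k_n$, and the eigenvectors of $\bH$ are exactly the vectors $(\sqrt{D_v}\,u(v))_{v\in V}$.

Call $k$ \emph{resonant} for $f$ if some nonzero $k$-wave on $f$ vanishes at the base. By \eqref{eq:kirchhoff} there are at most $2n$ resonant values. For any other $k$ there is a unique wave with value $1$ at the base, and it depends smoothly on $(k,\xi)$. Its value of $p$ at the base is the \emph{admittance} $\zeta_f(k)$. We abbreviate $\zeta_{T_v}$ to $\zeta_v$. Finally, let
\[\beta_v(u)=\rho_{m_v}\,u(m_v)\,p(m_v^-),\]
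where $m_v^-$ denotes the limit from below along the string.

The matrix $\bH$ is real analytic in $\xi$. Let $\Omega$ be the set of $\xi$ for which it has the largest number of distinct eigenvalues. The complement of $\Omega$ is the zero set of a subdiscriminant, a nonzero analytic function. So $\Omega$ is open and has probability one. On $\Omega$ the multiplicities are locally constant, so the $k_j$ and the spectral projections are smooth there.

\begin{lemma}\label{lem:derivatives}
\begin{enumerate}
\item[(i)] For every branch $f$, the function $\zeta_f$ has finitely many zeros, and $\{k:|\zeta_f(k)|>t\}$ has Lebesgue measure at most $12n/t$.
\item[(ii)] Let $f$ be descending, $k$ nonresonant, and $u$ the wave with value $1$ at the base. If $m_v\in f$ is not the base, then $\partial_v\zeta_f=\beta_v(u)/\rho_f$.
\item[(iii)] On $\Omega$, every eigenfunction $u$ of frequency $k_j$ satisfies $\partial_vk_j=\beta_v(u)/\cE(u)$.
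\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth one-parameter family of waves on $f$, and denote the parameter derivative by a dot. Assume that $\xi$ is constant or that $f$ is descending. Put $\Psi=\rho(u\dot p-p\dot u)$. From $u'=kp$ and $p'=-ku$ we obtain $\Psi'=-\dot k\rho|z|^2$ on each segment. At the ends of $f$ other than the base, $\Psi=0$. At an inner node, Kirchhoff's law says $p_{\rm out}=\sum(\rho_{\rm in}/\rho_{\rm out})p_{\rm in}$. Differentiating shows that $\Psi_{\rm out}=\sum\Psi_{\rm in}$, except for an additional term $\dot\xi_v\beta_v(u)$ at $m_v$. Summing over $f$ gives
\begin{equation}\label{eq:wronskian}
\rho_f\,(u\dot p-p\dot u)\big|_{\rm base}=-\dot k\,\cE(u)+\sum_v\dot\xi_v\,\beta_v(u),
\end{equation}
where the sum is over the $m_v$ in $f$ other than the base.

For (i), vary $k$ with $u=1$ at the base. The segment at the base alone contributes $\rho_f(1+\zeta_f^2)/2$ to $\cE(u)$, so $\frac{d}{dk}\arctan\zeta_f\le-\frac12$. The resonances cut $(0,\pi)$ into at most $2n+1$ intervals. On each of them $\zeta_f$ has at most one zero, and $|\zeta_f|>t$ on a set of measure at most $4/t$. For (ii), vary $\xi_v$ with $k$ fixed. For (iii), extend $u$ to a smooth family of eigenfunctions by means of the spectral projection. The left side of \eqref{eq:wronskian} then vanishes.
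\end{proof}

\begin{lemma}[Spectral averaging]\label{lem:averaging}
Let $x$ be a head, and let $I\subset(0,\pi)$ be a Borel set that may depend measurably on $(\xi_v)_{v\ne x}$. Then
\[\E\Big[\sum_j|\partial_xk_j|\,1_I(k_j)\ \Big|\ (\xi_v)_{v\ne x}\Big]\le|I|/c .\]
\end{lemma}

\begin{proof}
Fix $(\xi_v)_{v\ne x}$. The waves on the branches with base $m_x$ do not depend on $\xi_x$. Discard the finitely many $k$ that are resonant for one of these branches, or at which the admittance $\zeta_{\rm down}$ of the branch continuing down the string vanishes. For any other $k$, an eigenfunction is determined by its value at $m_x$. It exists only if
\[\zeta_{\rm up}+\xi_x\zeta_{\rm down}+\sum_{\text{heads }y:\ y^+=m_x}\gamma_y\zeta_y=0 .\]
So at most one pair $(j,\xi_x)$ has $k_j=k$. Change variables from $\xi_x$ to $k_j$, and use that $\xi_x$ has density $1/c$.
\end{proof}

\subsection{The midpoints control the wave}
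For $v\in V$, let $\mathcal H_v$ consist of $v$ and all heads strictly below it. The paths $P_x$, $x\in\mathcal H_v$, partition the edges of $T_v$. Let $\varrho_x$ be the density of the top segment of $P_x$. On $P_x$ we have $\varrho_x\le\rho\le2\varrho_x$.

\begin{lemma}\label{lem:amplitude}
For each $v\in V$ there is a nonnegative matrix $K$ indexed by $\mathcal H_v$, with row sums at most $2$ and independent of $k$ and $\xi$, such that every $k$-wave $u$ on $T_v$ satisfies
\[\sqrt{\varrho_x}\,\sup_{P_x}|z|\le8\sqrt{\varrho_v}\,|u(v^+)|+\Big(32\sum_{y\in\mathcal H_v}K_{xy}|\beta_y(u)|\Big)^{1/2}\qquad(x\in\mathcal H_v).\]
\end{lemma}

\begin{proof}
Let $A_x=\sup_{P_x}|z|$. For $x\in\mathcal H_v$ and $y\in\mathcal H_v\setminus\{v\}$, write $y\to x$ if $y^+$ is an interior point of $P_x$. Parametrize $P_x$ by the distance $s$ from its leaf. At the leaf $z=(\alpha,0)$ for some $\alpha$. Between nodes $z$ rotates, and at a node only $p$ jumps. By Kirchhoff's law and \eqref{eq:sums}, the absolute values of these jumps sum to at most
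\[J=2cA_x+\sum_{y\to x}\gamma_yA_y .\]
Rotations preserve distances. Hence $|z(s)-\alpha(\cos ks,-\sin ks)|\le J$ on all of $P_x$.

Put $t=k\ell_x/2$. If $|\cos2t|\ge\frac12$, then $|u(x^+)|\ge|\alpha|/2-J$. Otherwise $|\cos t|\ge\frac12$ and $|\sin t|\ge\frac12$, so both $|u(m_x)|$ and $|p(m_x^-)|$ are at least $|\alpha|/2-J$. In either case
\[A_x\le|\alpha|+J\le2|u(x^+)|+2|u(m_x)p(m_x^-)|^{1/2}+3J .\]
Since $6c\le\frac12$, it follows that
\[A_x\le4|u(x^+)|+4|u(m_x)p(m_x^-)|^{1/2}+6\sum_{y\to x}\gamma_yA_y .\]
Put $a_x=\sqrt{\varrho_x}A_x$ and $b_x=|\beta_x(u)|^{1/2}$. For $y\to x$ we have $\gamma_y\varrho_x\le\varrho_y\le2\gamma_y\varrho_x$ and $|u(y^+)|\le A_x$. Multiplying the last display by $\sqrt{\varrho_x}$ therefore gives the entrywise inequality
\[a\le\Theta a+4b+4\sqrt{\varrho_v}\,|u(v^+)|\,\be_v .\]
Here $\Theta_{xy}=6\sqrt{\gamma_y}$ and $\Theta_{yx}=4\sqrt{2\gamma_y}$ for $y\to x$, and all other entries of $\Theta$ vanish. By \eqref{eq:sums}, the row sums of $\Theta$ are at most $(6+4\sqrt2)c\le\frac12$. So $K=\sum_{i\ge0}\Theta^i$ is nonnegative with row sums at most $2$, and
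\[a_x\le4(Kb)_x+8\sqrt{\varrho_v}\,|u(v^+)| .\]
Finally $(Kb)_x^2\le2\sum_yK_{xy}b_y^2$ by Cauchy--Schwarz.
\end{proof}

We draw two consequences. Every eigenfrequency moves with the random parameters, and admittances are rarely large.

\begin{lemma}\label{lem:moves}
There are deterministic numbers $\omega_x\ge0$, indexed by the heads, with $\sum_x\omega_x\le128n$ and
\[\sum_x\omega_x|\partial_xk_j|\ge1\qquad\text{for all $j$ and all $\xi\in\Omega$}.\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:amplitude} with $v=v_0$ to an eigenfunction of frequency $k_j$. As $u(o)=0$,
\[\cE(u)\le\sum_x2\ell_x\varrho_x\sup_{P_x}|z|^2\le\sum_y\omega_y|\beta_y(u)|,\qquad\omega_y=64\sum_x\ell_xK_{xy}.\]
The lengths of the strings sum to $n$, so $\sum_y\omega_y\le128n$. Divide by $\cE(u)$ and use Lemma~\ref{lem:derivatives}(iii).
\end{proof}

\begin{lemma}\label{lem:tail}
For almost every $k\in(0,\pi)$ and every $v\in V$, we have $\E|\zeta_v(k)|^{1/2}\le46\,\eta_v^{-1/2}$.
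\end{lemma}

\begin{proof}
By Fubini's theorem, almost every $k$ is almost surely nonresonant for all branches. Fix such a $k$ and work on this event. Lemmas~\ref{lem:amplitude} and~\ref{lem:derivatives}(ii) give
\[|\zeta_v|\le8+\Big(32\sum_{y\in\mathcal H_v}K_{vy}|\partial_y\zeta_v|\Big)^{1/2}.\]
For $t\ge16$ this implies
\begin{equation}\label{eq:transversal}
1\le128\sum_yK_{vy}\,|\partial_y(1/\zeta_v)|\qquad\text{whenever }|\zeta_v|\ge t .
\end{equation}
Let $f$ be a descending branch and $a$ the node next to its base. Then
\[\zeta_f=\frac{Z\cos(k/2)-\sin(k/2)}{\cos(k/2)+Z\sin(k/2)},\qquad Z=\sum_{f'}\frac{\rho_{f'}}{\rho_a}\zeta_{f'},\]
where $f'$ runs over the descending branches with base $a$. The variable $\xi_y$ enters this recursion exactly once, as a ratio $\rho_{f'}/\rho_a$. So, with the other variables fixed, $1/\zeta_v$ is a fractional linear function of $\xi_y$. It is therefore constant or injective. Changing variables, and using $\eta_y\ge\eta_v$ for $y\in\mathcal H_v$, we get
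\[\E\big[|\partial_y(1/\zeta_v)|;\ |\zeta_v|\ge t\big]\le\frac2{\eta_vt}.\]
By \eqref{eq:transversal}, $\Prob(|\zeta_v|\ge t)\le512/(\eta_vt)$. For $t<16$ this bound is trivial. Integration gives $\E|\zeta_v|^{1/2}\le2\sqrt{512/\eta_v}$.
\end{proof}

\subsection{Eigenvector entries: proof of (H2)}
Fix $v\in V$ and a head $x$. Let $v=a_0,\dots,a_q=m_x$ be the nodes on the path from $v$ to $m_x$. For $i<q$, let $\rho_i^{\rm in}$ and $\rho_i^{\rm out}$ be the densities on the path just before and after $a_i$, with $\rho_0^{\rm in}=0$. A \emph{side branch} at $a_i$ is a branch with base $a_i$ that contains no segment of the path. Define
\[\Lambda_{v,x}(k)=\prod_{i<q}\frac{\max(\rho_i^{\rm in},\rho_i^{\rm out})+\sum_{f}\rho_f|\zeta_f(k)|}{\rho_i^{\rm out}},\]
where the sum is over the side branches at $a_i$. Set $\Lambda_{v,x}(k)=\infty$ if $k$ is resonant for one of them. No factor is taken at $m_x$, and none of these side branches contains $m_x$. Hence \emph{$\Lambda_{v,x}$ does not depend on $\xi_x$}.

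Let $u$ be an eigenfunction of frequency $k$ with $\Lambda_{v,x}(k)<\infty$. Measure $p$ in the direction of the path. Kirchhoff's law at $a_i$ is then $\rho_i^{\rm out}p_{\rm out}=\rho_i^{\rm in}p_{\rm in}+\sum_f\rho_f\zeta_fu(a_i)$. So $|z|$ grows at $a_i$ by at most the $i$-th factor, and
\begin{equation}\label{eq:transfer}
|u(m_x)|\le\Lambda_{v,x}(k)\,|u(v)| .
\end{equation}

\begin{lemma}\label{lem:bad}
There is an absolute constant $C_1$ such that, for $t\ge2$, the set $I_{v,x}=\{k:\Lambda_{v,x}(k)>n^{C_1}t^4\}$ satisfies $\E|I_{v,x}|\le n^{C_1}/t$.
\end{lemma}

\begin{proof}
Call $a_i$ \emph{ordinary} if $0<i<q$ and $a_i$ is not the highest node of the path. At most two factors of $\Lambda_{v,x}$ come from other nodes. Each of them is at most $n^CZ_*$, where $Z_*=1+\max_f|\zeta_f|$ and the maximum is over all branches.

At an ordinary node the path contains the segment directly above it. So its side branches have the form $T_w$ with $w^+=a_i$, and its factor is at most
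\[\max\Big(1,\frac{\rho_i^{\rm in}}{\rho_i^{\rm out}}\Big)\prod_w\Big(1+\frac{\varrho_w}{\rho_{w^+}}|\zeta_w|\Big).\]
The path is a union of at most two descending paths, so it runs along at most $2+2\log_2n$ strings. Let $\mathcal Y$ be the set of heads $y$ such that the path contains the top segment of $P_y$. Note that $v_0\notin\mathcal Y$. By \eqref{eq:heavy} and telescoping,
\begin{equation}\label{eq:telescope}
|\mathcal Y|\le2\log_2n,\qquad\prod_{y\in\mathcal Y}\frac{n_{y^*}}{n_y}\le n^2 .
\end{equation}
The product of the terms $\max(1,\rho_i^{\rm in}/\rho_i^{\rm out})$ over the ordinary nodes is thus at most $2^{2+2\log_2n}\prod_{y\in\mathcal Y}\gamma_y^{-1}\le n^C$. Hence
\[\Lambda_{v,x}\le n^CZ_*^2\,\Pi,\qquad\Pi=\prod_w\Big(1+\frac{\varrho_w}{\rho_{w^+}}|\zeta_w|\Big),\]
with the product over all side branches $T_w$ at ordinary nodes. These branches are disjoint apart from their bases. So, for fixed $k$, the factors of $\Pi$ are independent. We bound their half moments by Lemma~\ref{lem:tail}.
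\begin{itemize}
\item If $w$ is a head, then $\varrho_w/\rho_{w^+}=\gamma_w$ and
\[\E(1+\gamma_w|\zeta_w|)^{1/2}\le1+46\sqrt{\gamma_w/c}\le\exp(10\,n_w/n_{w^*}).\]
The path runs along $P_{w^*}$. By \eqref{eq:heavy}, these terms contribute at most $e^{10}$ per string, hence at most $n^C$ in total.
\item If $w$ is heavy, then $\varrho_w/\rho_{w^+}\le2$, and $w^+=y^+$ for some $y\in\mathcal Y$. Distinct $w$ give distinct $y$. Since $n_{w^+}-n_w\ge n_y$, we have $\eta_w\ge c\,n_y/n_{y^*}$. Therefore
\[\E(1+2|\zeta_w|)^{1/2}\le C\,(n_{y^*}/n_y)^{1/2}.\]
By \eqref{eq:telescope}, these terms also contribute at most $n^C$.
\end{itemize}
Thus $\E\,\Pi^{1/2}\le n^C$ and $\Prob(\Pi>t^2)\le n^C/t$ for almost every $k$. By Lemma~\ref{lem:derivatives}(i), the set $\{k:Z_*>t\}$ has measure at most $96n^2/t$ for every $\xi$. Integrate over $k$.
\end{proof}

By Lemmas~\ref{lem:averaging} and~\ref{lem:bad} and Markov's inequality,
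\[\Prob\Big(\exists\,v,x,j:\ k_j\in I_{v,x}\ \text{ and }\ |\partial_xk_j|\ge\frac1{128n}\Big)\le n^2\cdot128n\cdot\frac{n^{C_1}}{ct}.\]
Choose $t=n^C$ so that this is at most $1/(2n)$. Suppose that the event does not occur and that $\xi\in\Omega$. Let $u$ be any eigenfunction, of frequency $k_j$, scaled so that $\cE(u)=1$.

By Lemma~\ref{lem:moves}, some head $x$ has $|\beta_x(u)|=|\partial_xk_j|\ge1/(128n)$. The segment below $m_x$ gives $\rho_{m_x}p(m_x^-)^2/2\le\cE(u)=1$. As $\rho_{m_x}\le2$, we get $|\beta_x(u)|\le2|u(m_x)|$, so $|u(m_x)|\ge1/(256n)$. For every $v\in V$ we have $k_j\notin I_{v,x}$, and \eqref{eq:transfer} yields $|u(v)|\ge n^{-C}$.

Each segment has at most one end in $V$, and $|z|$ is constant on it. Hence $\sum_{v\in V}D_vu(v)^2\le2\cE(u)=2$. Since $D_v\ge n^{-12}$, (H2) holds with probability at least $1-1/(2n)$.

\subsection{Gaps: proof of (H3)}
On a tree, an eigenvalue with a nowhere-zero eigenvector is simple \citep{fiedler}. We use a quantitative form of this fact. Assume (H2), and let $\phi,\psi$ be orthonormal eigenvectors of $\bH$ with eigenvalues $\mu_i,\mu_j$. For $v\ne v_0$, sum $\phi(w)(\bH\psi)(w)-\psi(w)(\bH\phi)(w)$ over the descendants $w$ of $v$, including $v$. All terms cancel except those of the edge $vv^+$, so
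\[\bH_{vv^+}\big(\phi(v)\psi(v^+)-\psi(v)\phi(v^+)\big)=(\mu_j-\mu_i)\sum_w\phi(w)\psi(w).\]
The last sum is at most $1$ in absolute value. By (H1) and (H2), the ratio $\psi/\phi$ changes by at most $n^C|\mu_i-\mu_j|$ across each edge. Under the probability vector $\phi^2$ this ratio has mean $0$ and variance $1$, so two of its values differ by at least $1$. Therefore $|\mu_i-\mu_j|\ge n^{-C}$. Since $k\mapsto\cos^2(k/2)$ is $1$-Lipschitz, (H3) follows.

\subsection{Clusters: proof of (H4)}
Let $\cN(I)$ be the number of $j$ with $k_j\in I$, and put $C_0=128/c$. The next lemma follows the resampling argument of \citet{combes}.

\begin{lemma}\label{lem:minami}
For all intervals $I_1,\dots,I_m$,
\[\E\prod_{i=1}^m\big(\cN(I_i)-2(i-1)\big)_+\le\prod_{i=1}^mC_0n|I_i| .\]
\end{lemma}

\begin{proof}
For a head $x$, let $\cN_x$ be the counting function after $\xi_x$ is replaced by an independent copy. We have $\mathbf S_{ab}^2=(\rho_{ab}/D_a)(\rho_{ab}/D_b)$, and $\rho_{ab}/D_a$ depends on $\xi_x$ only if $a=m_x$. So deleting the row and column $m_x$ from $\mathbf S$ leaves a matrix that does not depend on $\xi_x$. By Cauchy interlacing, $\cN(I)\le\cN_x(I)+2$ for every interval $I$. With Lemma~\ref{lem:moves}, the product on the left is almost surely at most
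\[\sum_x\omega_x\Big(\sum_j|\partial_xk_j|\,1_{I_1}(k_j)\Big)\prod_{i=2}^m\big(\cN_x(I_i)-2(i-2)\big)_+ .\]
The last product does not depend on $\xi_x$. Integrate over $\xi_x$ by Lemma~\ref{lem:averaging}. Since $\cN_x$ has the law of $\cN$ and $\sum_x\omega_x/c\le C_0n$, induction on $m$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:product}
Fix $k\in\R$ and $0<q<1$. Let $d_1\le\dots\le d_n$ be the numbers $|k-k_j|$ in order. With probability at least $1-q$,
\[\prod_{j\ge3}\big(1+4\tau^2/d_j^2\big)\le q^{-12}n^C .\]
\end{lemma}

\begin{proof}
For $1\le i\le n/3$ put $U_i=2C_0n\,d_{3i}/i$. Let $i_1<\dots<i_m$ and $t_1,\dots,t_m>0$. Let $I_l$ be the closed interval with centre $k$ and length $i_lt_l/(C_0n)$. If $U_{i_l}\le t_l$, then $\cN(I_l)-2(l-1)\ge3i_l-2(l-1)\ge i_l$. So Lemma~\ref{lem:minami} gives
\[\Prob(U_{i_1}\le t_1,\dots,U_{i_m}\le t_m)\le t_1\cdots t_m .\]
Write $\max(1,U^{-1/2})=1+\frac12\int_0^1t^{-3/2}1_{\{U\le t\}}\,dt$ and expand the product. This gives $\E\prod_{i\le m}U_i^{-1/2}\le2^m$. By Markov's inequality and a union bound, with probability at least $1-q$ we have $\prod_{i\le m}U_i^{-1/2}\le4^m/q$ for all $1\le m\le n/3$. Equivalently,
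\[\prod_{i\le m}d_{3i}\ge\prod_{i\le m}e_i,\qquad\text{where}\quad e_1=\frac{q^2}{32C_0n},\quad e_i=\frac i{32C_0n}\quad(i\ge2).\]

We now use the Tomi\'c--Weyl inequality \citep{marshall}: if two finite nonincreasing sequences satisfy $\sum_{i\le m}s_i\le\sum_{i\le m}s_i'$ for all $m$, then $\sum_iF(s_i)\le\sum_iF(s_i')$ for every increasing convex $F$. Take $s_i=-\log d_{3i}$, $s_i'=-\log e_i$ and $F(s)=\log(1+4\tau^2e^{2s})$. With $A=64C_0n\tau=64C_0\log n$ we obtain
\[\prod_{i\le n/3}\Big(1+\frac{4\tau^2}{d_{3i}^2}\Big)\le q^{-4}\prod_{i\ge1}\Big(1+\frac{A^2}{i^2}\Big)=q^{-4}\,\frac{\sinh\pi A}{\pi A}\le q^{-4}n^C .\]
As the $d_j$ are nondecreasing, the product in the lemma is at most the cube of the left side.
\end{proof}

Let $\delta_0=n^{-C}$ be the deterministic lower bound in (H3). Choose a grid of at most $n^C$ points that comes within $\delta_0$ of every point of $(0,\pi)$. Apply Lemma~\ref{lem:product} at all grid points, with $q=n^{-C}$ so small that the total failure probability is at most $1/(2n)$. Assume that all these estimates hold, and that (H2), and hence (H3), holds too. This has probability at least $1-1/n$.

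Given $i$, take a grid point $k$ with $|k-k_i|\le\delta_0$. For $j\ne i$ we have $|k_i-k_j|\ge\delta_0$, and therefore also $|k_i-k_j|\ge|k-k_j|/2$. Use the first bound for the two frequencies nearest to $k$, and the second for the others. This gives
\[\prod_{j\ne i}\Big(1+\frac{\tau^2}{(k_i-k_j)^2}\Big)\le\Big(1+\frac{\tau^2}{\delta_0^2}\Big)^2\prod_{j\ge3}\Big(1+\frac{4\tau^2}{d_j^2}\Big)\le n^C ,\]
which is (H4). Claim~\ref{claim} and Theorem~\ref{thm:main} are proved. \qed

\section{Proof of Proposition \ref{prop:heat}}
Put $\mathbf P=\bI-h\bL$ and $M=\lceil\log_2N\rceil$. Cut $[-1,1]$ at the points $\pm(1-2^{-m})$, $0\le m\le M$, into $2M+2$ intervals. For each interval, consider the complex disc with the same centre and radius three times its half-length. This disc lies in $\{|t|\le1+1/N\}$, where $|t^i|\le e$ for $i\le N$. By Cauchy's estimates, the first $q$ Taylor terms at the centre approximate $t^i$ on the interval to within $e\sum_{j\ge q}3^{-j}\le5\cdot3^{-q}$.

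The functions $F$ that are polynomials of degree less than $q$ on each interval form a space of dimension $(2M+2)q<n$. Choose a unit vector $\bx$ orthogonal to $F(\mathbf P)\be_v$ for all such $F$. If $F_i$ is the approximant of $t^i$, then
\[|(\mathbf P^i\bx)_v|=|\langle(\mathbf P^i-F_i(\mathbf P))\be_v,\bx\rangle|\le5\cdot3^{-q},\]
as required. \qed

\end{document}
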